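# Minimax Regret of Transfer Learning from Logs with Unrecorded Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit agent inherits a log from a source that acted on features which were never recorded. The new agent does observe these features. Pointwise causal bounds extract nothing from such a log when the missing features are continuous. We determine what the log is worth by finding the minimax regret, up to logarithmic factors, for general function classes and logs of any length. The source policy and the context distribution are unknown, and no overlap, instrument, proxy or noise model is assumed.

The reward function splits into three parts, which are paid for at three different rates. With $K$ actions, horizon $T$, and a long log from an $\varepsilon$-optimal source, the regret is of order
$$\sqrt{KTd_1}+T^{1/3}d_2^{2/3}+d_3+T\varepsilon,$$
unless ignoring the log does better. Here $d_1$ is the complexity of the interaction between actions and missing features, $d_2$ is that of the whole effect of the missing features, and $d_3$ is that of the whole class. Thus the class size multiplies $\sqrt T$ no longer. The middle term comes from a part of the reward that has no influence on the optimal action, and it is unavoidable.

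## 1 Introduction

Decision systems often gain access to new features over time. A hospital may begin to record a measurement that its physicians have always used informally. The old records then contain treatments and outcomes, but omit part of the reason for each treatment. Regression on these records is confounded, and copying the recorded decisions ignores the new measurement. One would still like to use the records, since they may be plentiful and the physicians were competent.

Gong, You and Zhang (2025) formalize this situation as their Task 3. A source agent observes a context $(W,U)$, takes an action $A$ and receives a reward $Y$. The target agent receives the distributions of $(A,Y,W)$ and of $U$, and then learns online with both $W$ and $U$ in view. Their method bounds each mean reward by an interval and discards the functions that violate these intervals. The resulting regret scales with $\sqrt{T\log|\mathcal F^*|}$, where $\mathcal F^*$ is what remains of the function class $\mathcal F$.

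This leaves the value of the log undetermined. When $U$ is continuous, every interval is trivial and $\mathcal F^*=\mathcal F$. We show that the same log can nevertheless remove the class size from the leading term of the regret, and we identify when and by how much.

**Our contributions.**

Our main result, Theorem 4.3, gives the minimax regret up to logarithmic factors in all parameters at once. Suppose that the log has $n$ records, that the source loses at most $\varepsilon$ per round, and that the target holds $m\ge0$ additional unlabeled contexts. Put $n_*=\min\{n,m+T\}$. The minimax regret is the smallest of $T$, $\sqrt{KTd_3}$ and
$$
\sqrt{KTd_1}+\min\Big\{T\sqrt{\frac{d_2}{n_*}},\Big(\frac{T^2d_2^2}{n_*}\Big)^{1/3}\Big\}+\frac{Td_3}{n_*}+T\varepsilon .
$$
The complexities $d_1\le d_2\le d_3$ are defined in Section 2.3 for an arbitrary finite class. This formula has three consequences.

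- The part of the reward that depends only on recorded variables transfers at the fast rate $d_3/n_*$, with no margin condition and no dependence on $K$. For fixed complexities, a log of length proportional to $\sqrt T$ already gives the full benefit.
- An effect of $U$ that is common to all actions is irrelevant for decisions, but it masks evidence in the log. It produces the second term, which lies between the fast and slow rates.
- Knowing the marginal distribution of $U$ does not improve the minimax rate. Information about the joint distribution of $(W,U)$ can improve it, but only when the log is longer than the horizon.

The algorithm corrects selection bias with a least squares criterion in which the unobservable term is replaced by a squared maximum. It then explores briefly with a policy that deliberately ignores $U$. Finally, it solves one linear program for each candidate interaction.

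**Related works.**

Transfer through causal bounds originates with Zhang and Bareinboim (2017, 2021); see Bareinboim et al. (2026) for an overview. Li and Pearl (2022) and Gong et al. (2025) tighten the bounds using the marginal distribution of the confounder. Other approaches rely on side observations or bridge functions (Chen et al. 2023, Liao et al. 2026), or on a known bound on the bias of the offline rewards (Cheung and Lyu 2024).

The closest regret result is that of Tennenholtz et al. (2021). For linear rewards, they obtain regret governed by the number of hidden coordinates. They need the correlation between visible and hidden coordinates under the source policy, which is either known or estimated by querying that policy online. They do not need a competent source. We have no access to the source policy, and we prove that some competence is then necessary in the worst case. Tennenholtz et al. (2022) study imitation from expert data that lack a context available online, and describe the policies that such data cannot distinguish. With complete records of a deterministic expert, behavior cloning attains the rate $d_3/n$ (see Foster et al. 2024).

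Several ingredients have precedents. Selection on unobserved gains is the subject of the Roy model (Heckman and Honoré 1990), and our criterion is related to the losses of Berthet et al. (2020). The max-min comparison with the source comes from apprenticeship learning (Syed and Schapire 2007), and a penalized form appears in Cheng et al. (2022). Our exploration policy is built by defensive forecasting (Vovk et al. 2005). The cube-root term arises from a product of two errors, as in doubly robust estimation (Robins et al. 1994). The lower bounds build on the block construction of Agarwal et al. (2012) and the rare-context construction of Foster and Rakhlin (2020).

**Organization.**

Section 2 describes the problem and its difficulties. Section 3 converts the log into a short list of policies. Section 4 gives the regret bounds, and Section 5 applies them to linear rewards. The proofs are in Appendix A.

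## 2 Preliminaries

Capital letters denote random variables, and all spaces are standard Borel. Logarithms are natural. The symbols $C$ and $c_0$ denote positive absolute constants whose values may change from line to line.

### 2.1 Causal model and data

A context $X=(W,U)$ has an unknown distribution $\mathcal D$, under which $W$ and $U$ may be dependent. There are $K\ge2$ actions. Rewards lie in $[0,1]$ and have mean
$$f^*(a,x)=\mathbb E[Y\mid \mathrm{do}(A=a),X=x].$$
We assume that $f^*$ belongs to a known finite class $\mathcal F$ of $[0,1]$-valued functions. A policy $\pi$ has value $V(\pi)=\mathbb E\sum_a\pi(a|X)f^*(a,X)$, and the optimal value is $V^*=\mathbb E\max_af^*(a,X)$.

The source draws $X\sim\mathcal D$, chooses $A\sim\pi_b(\cdot|X)$, and receives a reward with conditional mean $f^*(A,X)$. Its policy is unknown, may be deterministic, and need not belong to any class. We write $\varepsilon\in[0,1]$ for an upper bound on $V^*-V(\pi_b)$. The choice $\varepsilon=1$ allows every source.

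The target has a *log* of $n\ge1$ independent records $(W,A,Y)$. It also has $m\ge0$ unlabeled contexts drawn independently from $\mathcal D$, which are not linked to the log. It then plays $T$ rounds with fresh contexts, observing all of $X_t$ before choosing $A_t$. Its regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_af^*(a,X_t)-f^*(A_t,X_t)\Big].$$

### 2.2 Motivating example and challenges

**Challenge 1: Intervals can be uninformative.**

Suppose that $U$ is continuous. Changing the rewards and the source's behavior at a single value of $u$ changes no observed distribution. The sharp interval for $f^*(a,w,u)$ over all compatible causal models is therefore $[0,1]$. Any gain must come from restrictions that link different contexts.

**Challenge 2: Neither regression nor cloning is available.**

For a candidate $f$, we cannot evaluate $f(A,W,U)$ on a record. Nor can we check whether the recorded action is greedy for $f$.

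**Challenge 3: An irrelevant effect can mask a relevant one.**

Let $U$ take the values $-1,0,1$ with probabilities $\frac{1-p}2,p,\frac{1-p}2$. For $z\in\{0,1\}$, let
$$
f_z(a,u)=\tfrac12+\mathbf 1\{a=1\}\Big(\tfrac u4-\tfrac18+\tfrac z4\Big)-\tfrac z4\,\mathbf 1\{u=1\}. \tag{1}
$$

| | $u=-1$ | $u=0$ | $u=1$ |
|---|---|---|---|
| $a\ne1$ | $1/2$ | $1/2$ | $1/2-z/4$ |
| $a=1$ | $1/8+z/4$ | $3/8+z/4$ | $5/8$ |

*Table 1: The reward functions in (1).*

The value of $z$ decides the best action at $u=0$. The last term of (1) is the same for all actions, so it affects no decision. Because of that term, however, an optimal source records mean reward $5/8$ for action 1 and $1/2$ otherwise, whatever $z$ is. With Bernoulli rewards, the only trace of $z$ in the log is a shift of size $p$ in the action frequencies.

### 2.3 The transfer learning task

The example suggests distinguishing two ways in which $U$ enters the reward.

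**Definition 2.1.** Two functions $f,f'\in\mathcal F$ have the *same hidden effect* if $f-f'=\alpha(a,w)$ for some function $\alpha$. They have the *same interaction* if $f-f'=\alpha(a,w)+\beta(w,u)$ for some functions $\alpha$ and $\beta$.

Both are equivalence relations, and each hidden-effect class lies inside one interaction class. Let $2\le N_1\le N_2\le N_3$ be upper bounds on the number of interaction classes, the number of hidden-effect classes, and $|\mathcal F|$, respectively. Put $d_j=\log N_j$.

For example, suppose that $\mathcal F$ consists of sums $\alpha(a,w)+\beta(w,u)+h(a,w,u)$. Then $N_1$ need only count the functions $h$, and $N_2$ the pairs $(\beta,h)$. The case of interest is $d_1\ll d_3$, where a new feature modifies the effects of the actions in a simple way.

The *minimax regret* is
$$\mathfrak R=\sup_{\mathcal F}\ \inf_{\text{algorithms}}\ \sup_{\text{models}}\ \mathrm{Reg}(T).$$
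The outer supremum is over context spaces and classes that satisfy the three bounds. The inner supremum is over context distributions, reward distributions with $f^*\in\mathcal F$, and $\varepsilon$-optimal source policies.

## 3 From the Log to a Short List of Policies

In this section we construct one policy for each interaction class. The policy belonging to the true class will be nearly optimal.

We use two disjoint batches of $\nu$ records, with empirical averages $\hat P_1$ and $\hat P_2$. We also use two disjoint batches of $\nu$ unlabeled contexts, and write $\hat E_1$ for the average over the first. Let $P$ denote expectation over a fresh record, and put $\|\phi\|^2=P[\phi(A,W)^2]$.

### 3.1 Correcting the selection bias

Least squares would minimize $\frac12\mathbb E f(A,X)^2-\mathbb E[Yf(A,X)]$. Within a hidden-effect class, the second term can be estimated from the log up to an additive constant. The first term cannot. We replace it by the upper bound $\frac12\mathbb E\max_af(a,X)^2$, which needs only unlabeled contexts. At $f=f^*$, this replacement changes the criterion by at most $\varepsilon$.

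Fix a representative $f_{\mathcal G}$ of each hidden-effect class $\mathcal G$. For $f\in\mathcal G$, define
$$
\hat L(f)=\tfrac12\hat E_1\Big[\max_af(a,X)^2\Big]-\hat P_1\big[Y\,(f-f_{\mathcal G})(A,W)\big]. \tag{2}
$$
Choose a minimizer of $\hat L$ in each class and call it the *center* of that class. Write $c(f)$ for the center of the class of $f$, and put $c^*=c(f^*)$.

**Lemma 3.1.** $\ \mathbb E\|c^*-f^*\|^2\le C(\varepsilon+d_3/\nu)$.

### 3.2 An exploration policy that ignores the hidden feature

Challenge 3 shows that the log may be unable to choose among the centers. We therefore collect a few unconfounded observations. Uniform exploration would cost a factor of $K$, and it would visit actions on which $c^*$ is inaccurate. Instead we imitate the source using $W$ alone.

Call a policy $q(a|w)$ *blind*. For a function $\phi(a,x)$, write
$$q\phi(x)=\sum_aq(a|w)\phi(a,x),\qquad \|\phi\|_q^2=\mathbb E\sum_aq(a|W)\phi(a,X)^2.$$
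Fix any reference value $u_0$, and let $\mathcal T=\{f(\cdot,\cdot,u_0)-f'(\cdot,\cdot,u_0):f,f'\in\mathcal F\}$.

**Lemma 3.2.** From the first batch of records one can compute a blind policy $q$ with the following property. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le Cd_3/\nu$ such that, for all $\alpha\in\mathcal T$,
$$
\|\alpha\|_q^2\le9\|\alpha\|^2+\xi,\qquad \|\alpha-q\alpha\|^2\le9\|\alpha-q\alpha\|_q^2+\xi. \tag{3}
$$

The policy $q$ need not approximate the source's action probabilities. It only has to pass these finitely many tests.

### 3.3 Matching the source by linear programming

Define the advantage of an action over $q$ at the reference value by
$$g_f(a,w)=f(a,w,u_0)-qf(w,u_0).$$
If $f$ and $f'$ have the same interaction, then for every $u$,
$$
(f-f')(a,w,u)-q(f-f')(w,u)=(g_f-g_{f'})(a,w). \tag{4}
$$
Consequently, within an interaction class, $\hat P_2g_f$ estimates the source's advantage over $q$ under $f$, up to a constant that does not depend on $f$. This constant does not affect the max-min problem below.

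**Algorithm 1: One policy for each interaction class**

*Input:* the four batches, an exploration length $T_0\ge0$, and a weight $\lambda\in(0,1]$.

1. Compute the centers from (2) and the blind policy $q$ from Lemma 3.2.
2. Play $q$ for $T_0$ rounds.
3. In each interaction class $\mathcal I$, let $\hat c$ be a center that minimizes $\sum_t(Y_t-c(A_t,X_t))^2$ over these rounds. For $f\in\mathcal I$, put
$$\mathrm{pen}(f)=\hat P_2(g_f-g_{c(f)})^2+\lambda\,\hat P_2(g_{c(f)}-g_{\hat c})^2.$$
4. Define the policy $\hat\pi_{\mathcal I}$ at a context $x$ as follows. Let $x_1,\dots,x_\nu$ be the second batch of contexts, and set $x_{\nu+1}=x$. For distributions $p=(p_1,\dots,p_{\nu+1})$ over actions, let
$$J(p,f)=\frac1{\nu+1}\sum_{j=1}^{\nu+1}\sum_a\big(p_j(a)-q(a|w_j)\big)f(a,x_j)-\hat P_2g_f+\mathrm{pen}(f).$$
Let $\hat p$ be the solution of least Euclidean norm of the linear program $\max_p\min_{f\in\mathcal I}J(p,f)$. Set $\hat\pi_{\mathcal I}(\cdot|x)=\hat p_{\nu+1}$.

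**Proposition 3.1.** Let $\mathcal I^*$ be the interaction class of $f^*$. Then
$$
\mathbb E\big[V^*-V(\hat\pi_{\mathcal I^*})\big]\le C\Big(\varepsilon+\frac{d_3}\nu+\lambda\min\Big\{1,\frac{d_2}{T_0}\Big\}+\frac{d_2}{\lambda\nu}\Big),
$$
where the minimum equals 1 if $T_0=0$.

For $d_2\le T_0\le\nu$, the best $\lambda$ makes the last two terms of order $\sqrt{d_2/T_0}\cdot\sqrt{d_2/\nu}$. The online error is thus multiplied by the offline error. The bound does not depend on $K$.

## 4 Transfer Learning with Unrecorded Features

Throughout this section, let
$$n_*=\min\{n,m+T\},\qquad \Gamma(T,n)=\min\Big\{T\sqrt{d_2/n},\ \big(T^2d_2^2/n\big)^{1/3}\Big\}.$$

### 4.1 Regret upper bound

It remains to select among at most $N_1$ policies. We use EXP4 (Auer et al. 2002). Given $M$ fixed policies and rewards in $[0,1]$, its expected regret against each of them over $T$ rounds is at most $\sqrt{2KT\log M}$ (Lattimore and Szepesvári 2020, Theorem 18.1). Contexts from earlier rounds serve as additional unlabeled data.

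**Algorithm 2: Transfer learning with unrecorded features**

For $j=0,1,\dots$, run an epoch of length $T_j=2^j$ as follows, stopping after $T$ rounds in total.

1. Pool the $m$ unlabeled contexts with the $T_j-1$ contexts seen so far. Put $\nu=\lfloor\min\{n,m+T_j-1\}/2\rfloor$.
2. If $\nu<d_3$, play arbitrarily for the whole epoch and skip the remaining steps.
3. If $T_j\le\sqrt{\nu d_2}$, set $T_0=0$ and $\lambda=\sqrt{d_2/\nu}$. Otherwise set
$$T_0=\big\lceil\min\{\nu,(T_j^2d_2^2/\nu)^{1/3}\}\big\rceil,\qquad\lambda=\sqrt{T_0/\nu}.$$
Here and below, $T_0$ denotes the exploration length of Algorithm 1.
4. Run Algorithm 1. For the rest of the epoch, run EXP4 on the policies $\hat\pi_{\mathcal I}$.

**Theorem 4.1.** In every model of Section 2.1, Algorithm 2 satisfies
$$
\mathrm{Reg}(T)\le C\Big(\sqrt{KTd_1}+\Gamma(T,n_*)+\frac{Td_3}{n_*}\log(2T)+T\varepsilon\Big).
$$

The algorithm does not use the value of $\varepsilon$.

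### 4.2 Regret lower bound

Define
$$
\Psi=\min\Big\{T,\ \sqrt{KTd_3},\ \sqrt{KTd_1}+\Gamma(T,n_*)+\frac{Td_3}{n_*}+T\varepsilon\Big\}.
$$

**Theorem 4.2.** If $K\le N_1$, then $\mathfrak R\ge c_0\Psi/\log(2KT)$. This remains true if the algorithm is given the exact marginal distributions of $W$ and of $U$.

The condition $K\le N_1$ only excludes classes with too few interactions to involve all the actions.

### 4.3 Summary of results

EXP4 on the greedy policies of $\mathcal F$ ignores the log and has regret at most $\sqrt{2KTd_3}$. Choosing between it and Algorithm 2 according to their guarantees gives our main result.

**Theorem 4.3.** For all $2\le K\le N_1\le N_2\le N_3$, all $n,T\ge1$, all $m\ge0$ and all $\varepsilon\in[0,1]$,
$$\frac{c_0\,\Psi}{\log(2KT)}\le\mathfrak R\le C\,\Psi\log(2T).$$
In particular, if $m=0$ and $n\ge T$, then up to these logarithmic factors $\mathfrak R$ equals
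$$\min\Big\{T,\ \sqrt{KTd_3},\ \sqrt{KTd_1}+T^{1/3}d_2^{2/3}+d_3+T\varepsilon\Big\}.$$

The last formula holds for arbitrarily long logs and a known marginal of $U$, which is the setting of Task 3 in Gong et al. (2025). Table 2 lists the origin of each term.

| Origin | General case | Case $m=0$, $n\ge T\ge d_2$ |
|---|---|---|
| Interaction of $A$ and $U$ | $\sqrt{KTd_1}$ | $\sqrt{KTd_1}$ |
| Effect of $U$ common to all actions | $\Gamma(T,n_*)$ | $T^{1/3}d_2^{2/3}$ |
| Effect of the recorded variables | $Td_3/n_*$ | $d_3$ |
| Errors of the source | $T\varepsilon$ | $T\varepsilon$ |

*Table 2: Terms of the minimax regret, without logarithmic factors. Their sum replaces the classical rate $\sqrt{KTd_3}$ whenever it is smaller.*

**Remark 4.1 (When a log helps).** Let $T\ge Kd_3$, and ignore logarithmic factors. By inequality (9) in the appendix, $\Gamma(T,n_*)\le\sqrt{Td_2}+Td_2/n_*$, and more precisely $\Gamma(T,n_*)\le(Td_3)^{1/3}(Td_3/n_*)^{1/3}$. Hence the log lowers the order of the minimax regret exactly when
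$$d_1\ll d_3,\qquad n_*\gg\sqrt{Td_3/K},\qquad\varepsilon\ll\sqrt{Kd_3/T}.$$
The last condition says that the source loses less per round than a target learning from scratch would in the worst case.

## 5 Application to Linear Rewards

Consider the model $f(a,w,u)=\langle\theta_a,w\rangle+\langle\gamma_a,u\rangle$ of Tennenholtz et al. (2021), with $w\in\mathbb R^{d_W}$ and $u\in\mathbb R^{d_U}$. Assume that all vectors have norm at most one. Assume also that each $\theta_a$ and each $\gamma_a$ ranges over a known set, and that all resulting means lie in $[0,1]$.

**Corollary 5.1.** Without access to the source policy or to $\mathcal D$, one can achieve
$$\mathrm{Reg}(T)=\tilde O\Big(K\sqrt{d_UT}+K(d_W+d_U)\big(1+T/n\big)+T\varepsilon\Big),$$
where $\tilde O$ hides logarithmic factors in $n$ and $T$.

The number $d_W$ of recorded features therefore does not multiply $\sqrt T$.

## 6 Conclusions

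We determined the minimax value of a log that omits features used by its source. The effects of recorded variables transfer at a fast rate. The interaction with the missing features must, in the worst case, be learned online. An effect common to all actions calls for a short unconfounded experiment, whose error multiplies the error of the log.

The result has three limitations. It is minimax over function classes of given sizes, so a particular class may be easier. The algorithm enumerates $\mathcal F$, and we do not know an oracle-efficient version. Finally, the decision between Algorithm 2 and ignoring the log uses a bound on $\varepsilon$. The best guarantee when no such bound is available remains to be determined.

## A Proofs

We call $\xi$ a *slack of order $b$* if it is a nonnegative random variable with $\mathbb E\xi\le Cb$. The symbol $\xi$ may denote different slacks in different displays.

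### A.1 A deviation inequality

The following is a standard form of Bernstein's inequality.

**Lemma A.1.** Let $Z_1,\dots,Z_\nu$ be independent with law $Q$, and let $\kappa\in(0,1]$. Consider $M$ sequences $(\phi_i)_{i\le\nu}$ of $[-1,1]$-valued functions, where $\phi_i$ may depend on $Z_1,\dots,Z_{i-1}$. There is $\xi\ge0$ with $\mathbb E\xi\le\log(2M+1)/(\kappa\nu)$ such that every sequence satisfies
$$\Big|\frac1\nu\sum_i\big(\phi_i(Z_i)-Q\phi_i\big)\Big|\le\frac\kappa\nu\sum_iQ\phi_i^2+\xi.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the variable
$$\exp\big(\pm\kappa(\phi_i(Z_i)-Q\phi_i)-\kappa^2Q\phi_i^2\big)$$
has conditional mean at most one. Hence the smallest admissible $\xi\ge0$ satisfies $\mathbb Ee^{\kappa\nu\xi}\le2M+1$. Jensen's inequality gives the claim. ∎

### A.2 Proof of Lemma 3.1

Let $f$ have the same hidden effect as $f^*$. Then $\delta_f=f-f^*$ is a function of $(a,w)$. Define
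$$r(x)=\max_af^*(a,x)-\sum_a\pi_b(a|x)f^*(a,x),\qquad k_f(x)=\tfrac12\sum_a\pi_b(a|x)\big(f(a,x)^2-f^*(a,x)^2\big).$$
We have $\max_af^2\ge\sum_a\pi_bf^2$ and $\max_a(f^*)^2\le\sum_a\pi_b(f^*)^2+2r$. Therefore
$$\hat L(f)-\hat L(f^*)\ge\hat E_1k_f-\hat P_1[Y\delta_f]-\hat E_1r.$$

The conditional mean of $Y$ is $f^*(A,X)$, so $\mathbb Ek_f(X)=P[Y\delta_f]+\frac12\|\delta_f\|^2$. Both $k_f(X)$ and $Y\delta_f$ lie in $[-1,1]$ and have second moment at most $\|\delta_f\|^2$. Apply Lemma A.1 with $\kappa=1/8$ to each of the two families. This gives, for all such $f$,
$$\hat L(f)-\hat L(f^*)\ge\tfrac14\|\delta_f\|^2-\hat E_1r-\xi,$$
with a slack of order $d_3/\nu$. The left side is nonpositive at $f=c^*$, and $\mathbb Er(X)\le\varepsilon$. Taking expectations proves the lemma. ∎

### A.3 Proof of Lemma 3.2

Let $s$ be a distribution over actions, and write $s\alpha(w)=\sum_bs_b\alpha(b,w)$. For each $\alpha\in\mathcal T$ we define two *tests*. A test is a pair $(\phi^+,\phi^-)$ of functions of $(s,a,w)$:
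$$
\begin{aligned}
&\text{first test:} && \phi^+=\sum_bs_b\,\alpha(b,w)^2, && \phi^-=\alpha(a,w)^2;\\
&\text{second test:} && \phi^+=\tfrac14\big(\alpha(a,w)-s\alpha(w)\big)^2, && \phi^-=\tfrac14\sum_bs_b\big(\alpha(b,w)-s\alpha(w)\big)^2.
\end{aligned}
$$
All these functions take values in $[0,1]$. In each test, $\phi^+-\phi^-$ has mean zero when $a\sim s$.

Fix $w$ and positive weights on the tests. Let $G_a(s)$ be the weighted average of $(\phi^+-\phi^-)(s,a,w)$. Then $G_a$ is continuous and $\sum_as_aG_a(s)=0$. By Brouwer's theorem, the map
$$s_a\mapsto\frac{s_a+G_a(s)_+}{1+\sum_bG_b(s)_+}$$
has a fixed point. At this point $G_a(s)_+=s_a\sum_bG_b(s)_+$. If the sum were positive, $G_a(s)$ would be positive on the support of $s$, which is impossible. Thus $G_a(s)\le0$ for every $a$.

The functions $G_a$ are Lipschitz, uniformly in $w$ and the weights. A fixed finite grid therefore always contains a point with $\max_aG_a\le1/\nu$. We select the first such point, which makes the choice measurable.

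Start with all weights equal to one. Before reading record $i$, let $q_i(\cdot|w)$ be the selected point for the current weights, for each $w$. Then multiply the weight of each test by $1+\frac12(\phi_i^+-\phi_i^-)$, where $\phi_i^\pm=\phi^\pm(q_i(\cdot|W_i),A_i,W_i)$. The total weight grows by a factor of at most $1+1/(2\nu)$ at each step. Hence no final weight exceeds $2\sqrt e\,|\mathcal T|$.

Use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $(\phi^+-\phi^-)^2\le\phi^++\phi^-$. For every test, this yields
$$\sum_i(\phi_i^+-3\phi_i^-)\le4\log(2\sqrt e\,|\mathcal T|)\le Cd_3.$$
Now apply Lemma A.1 with $\kappa=1/2$, using $(\phi^\pm)^2\le\phi^\pm$. We obtain
$$\frac1\nu\sum_iP\phi_i^+\le\frac9\nu\sum_iP\phi_i^-+\xi,$$
where $P$ integrates over a fresh record with $q_i$ fixed, and the slack has order $d_3/\nu$.

Set $q=\nu^{-1}\sum_iq_i$. The first test gives the first inequality in (3). In the second test, $\phi^+$ is convex in $s$ and $\phi^-$ is concave in $s$. Jensen's inequality therefore gives the second inequality in (3). ∎

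### A.4 Proof of Proposition 3.1

We work inside $\mathcal I^*$ and put $\eta=\varepsilon+d_3/\nu$. The population version of the penalty is
$$\rho(f)=\|g_f-g_{c(f)}\|^2+\lambda\|g_{c(f)}-g_{\hat c}\|^2.$$

**Step 1: The true function has a small penalty.** The function $c^*-f^*$ belongs to $\mathcal T$. Lemma 3.1 and (3) give $\mathbb E\|c^*-f^*\|_q^2\le C\eta$.

Suppose that $T_0\ge1$, and condition on the first batches. For a center $c$, the variable $(Y-c)^2-(Y-f^*)^2$ in an exploration round lies in $[-1,1]$. Its mean is $\|c-f^*\|_q^2$, and its second moment is at most four times its mean. There are at most $N_2$ centers. Lemma A.1 with $\kappa=1/8$ and the definition of $\hat c$ yield
$$\|\hat c-f^*\|_q^2\le3\|c^*-f^*\|_q^2+\xi,$$
with a slack of order $d_2/T_0$. Since also $\|\hat c-c^*\|_q\le1$, we have for every $T_0\ge0$
$$\mathbb E\|\hat c-c^*\|_q^2\le C\big(\eta+\min\{1,d_2/T_0\}\big).$$

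For $f,f'\in\mathcal I^*$, identity (4) shows that $g_f-g_{f'}$ is $f-f'$ centered under $q$. Thus $\|g_f-g_{f'}\|_q\le\|f-f'\|_q$. Moreover, $g_f-g_{f'}=\alpha-q\alpha$ for some $\alpha\in\mathcal T$. So (3) gives $\|g_f-g_{f'}\|^2\le9\|f-f'\|_q^2+\xi$, with a slack of order $d_3/\nu$. We conclude that
$$
\mathbb E\rho(f^*)\le C\big(\eta+\lambda\min\{1,d_2/T_0\}\big). \tag{5}
$$

**Step 2: The penalty absorbs the sampling error.** Let $x_{\nu+1}$ be a fresh context. For a function $\phi(a,w)$, define the linear functional
$$\Delta(\phi)=\frac1{\nu+1}\sum_j\sum_a\pi_b(a|x_j)\phi(a,w_j)-\hat P_2\phi.$$
In each of the two averages, the summands have mean $P\phi$ and second moment at most $\|\phi\|^2$.

Condition on the first batches and the exploration rounds. This fixes $q$, the centers and $\hat c$. The second batches and $x_{\nu+1}$ are independent of all of these.

Consider a fixed family of at most $M$ functions with values in $[-2,2]$, and let $\kappa\in(0,1]$. Lemma A.1, applied after rescaling to both averages and to the squares, gives
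$$|\Delta(\phi)|\le\tfrac\kappa4\|\phi\|^2+\xi,\qquad \kappa\big|\hat P_2\phi^2-\|\phi\|^2\big|\le\tfrac\kappa2\|\phi\|^2+\xi,$$
with a slack of order $\log(2M)/(\kappa\nu)$.

Use this with $\kappa=1$ for the at most $N_3$ functions $g_f-g_{c(f)}$. Use it with $\kappa=\lambda$ for the at most $N_2$ functions $g_{c(f)}-g_{\hat c}$. Adding the results, we get for every $f\in\mathcal I^*$
$$
|\Delta(g_f-g_{\hat c})|\le\tfrac14\rho(f)+\xi,\qquad|\mathrm{pen}(f)-\rho(f)|\le\tfrac12\rho(f)+\xi, \tag{6}
$$
where the slack has order $d_3/\nu+d_2/(\lambda\nu)$.

**Step 3: Comparison with the source.** Put $p_j^b=\pi_b(\cdot|x_j)$. By (4) and then (6), every $f\in\mathcal I^*$ satisfies
$$J(p^b,f)-J(p^b,f^*)=\Delta(g_f-g_{f^*})+\mathrm{pen}(f)-\mathrm{pen}(f^*)\ge-2\rho(f^*)-4\xi.$$
The definition of $\hat p$ gives $J(\hat p,f^*)\ge\min_fJ(\hat p,f)\ge\min_fJ(p^b,f)$. Hence
$$
\frac1{\nu+1}\sum_j\sum_a\big(p_j^b(a)-\hat p_j(a)\big)f^*(a,x_j)=J(p^b,f^*)-J(\hat p,f^*)\le2\rho(f^*)+4\xi. \tag{7}
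$$

The solution of least norm is unique. Permuting the contexts therefore permutes its coordinates in the same way. Since the contexts are exchangeable, all terms of the sum over $j$ in (7) have the same expectation. The term $j=\nu+1$ has expectation $V(\pi_b)-\mathbb EV(\hat\pi_{\mathcal I^*})$. The proposition follows from (5), (7) and $V^*-V(\pi_b)\le\varepsilon$. ∎

### A.5 Proof of Theorem 4.1

Consider an epoch of length $\ell=2^j$, and put $n_\ell=\min\{n,m+\ell\}$. We claim that its regret is at most
$$
C\Big(\sqrt{K\ell d_1}+\Gamma(\ell,n_\ell)+\ell d_3/n_\ell+\ell\varepsilon\Big). \tag{8}
$$
We always have $n_\ell\le2\nu+2$. If $\nu<d_3$, then $n_\ell\le5d_3$ and (8) is trivial.

Otherwise $\nu\ge n_\ell/4$ and $\nu\ge d_2$. The pooled contexts are independent draws from $\mathcal D$. They are independent of the log and of the new epoch, so Proposition 3.1 applies. The regret of the epoch is at most $T_0+\sqrt{2K\ell d_1}$ plus $\ell$ times the bound in that proposition.

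If $\ell\le\sqrt{\nu d_2}$, the terms involving $\lambda$ contribute at most $C\ell\sqrt{d_2/\nu}=C\,\Gamma(\ell,\nu)$.

If $\ell>\sqrt{\nu d_2}$, put $\tau=(\ell^2d_2^2/\nu)^{1/3}=\Gamma(\ell,\nu)$. Then $d_2<\tau\le\ell$, so $T_0\le\min\{3\tau,\ell,\nu\}$. The terms involving $\lambda$ contribute at most
$$\frac{C\ell d_2}{\sqrt{\nu T_0}}\le C\max\{\tau,\ \ell d_2/\nu\}.$$
This proves (8).

Every epoch that starts by time $T$ has $\ell\le T$, and hence $n_\ell\ge n_*\ell/T$. It follows that
$$\ell/n_\ell\le T/n_*,\qquad\Gamma(\ell,n_\ell)\le(\ell/T)^{1/3}\,\Gamma(T,n_*).$$
There are at most $\log_2(2T)$ epochs. All terms of (8) other than the third sum geometrically, and the theorem follows. ∎

### A.6 Proof of Theorem 4.2

Put $\Lambda=\log(2KT)$. The quantity $(T^2d_2^2/n_*)^{1/3}$ is a weighted geometric mean of $\sqrt{Td_2}$ and $Td_2/n_*$. Therefore
$$
\Gamma(T,n_*)\le\min\big\{\Gamma(T,n_*),\sqrt{Td_2}\big\}+Td_2/n_*. \tag{9}
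$$
Together with $1/n_*\le1/n+1/(m+T)$, this gives $\Psi\le\Psi_1+\Psi_2+2\Psi_3+2\Psi_4$, where
$$
\begin{aligned}
\Psi_1&=\min\{T,\sqrt{KTd_1}\}, & \Psi_2&=\min\{T,\sqrt{Td_2},\Gamma(T,n_*)\},\\
\Psi_3&=\min\{T,\sqrt{KTd_3},T(\varepsilon+d_3/n)\}, & \Psi_4&=\min\{T,Td_3/(m+T)\}.
\end{aligned}
$$
We show that $\mathfrak R\ge c_0\Psi_j/\Lambda$ for each $j$. All rewards below are Bernoulli, and the actions are $0,\dots,K-1$. An optimal source breaks ties in favor of action 0.

**Step 1: The interaction term $\Psi_1$.** Let $k=\lfloor d_1/\log K\rfloor\ge1$. Let $W$ be constant and let $U=(i,r)$ be uniform on $[k]\times\mathbb Z_K$. For $\theta\in\mathbb Z_K^k$, put
$$f_\theta(a,i,r)=\tfrac12+\gamma\,\mathbf 1\{a=\theta_i+r\},\qquad\gamma=\tfrac18\min\{1,\sqrt{kK/T}\}.$$
There are $K^k\le N_1$ functions. An optimal source records a uniform action and an independent reward of mean $\frac12+\gamma$. The law of the log thus does not depend on $\theta$.

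Fix $i$ and all other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the whole history when $\theta_i=a$. Let $\mathbb P_\emptyset$ have the same log distribution but no online bonus in block $i$. Let $e_a$ be the expected number of plays of $a+r$ in block $i$ under $\mathbb P_\emptyset$, so that $\sum_ae_a=T/k$. The chain rule gives $\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_a)\le4\gamma^2e_a$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_\emptyset,\mathbb P_a)\le\gamma\sqrt{2e_a}$.

In any round, the conditional probability of such a play given the past lies in $[0,1/k]$. The expected number of these plays under $\mathbb P_a$ is therefore at most $e_a+(T/k)\gamma\sqrt{2e_a}$. Averaged over $a$, the regret in block $i$ is at least
$$\frac{\gamma T}k\Big(1-\frac1K-\gamma\sqrt{\frac{2T}{kK}}\Big)\ge\frac{\gamma T}{4k}.$$
Summing over the blocks under the uniform prior gives
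$$
\mathfrak R\ge\tfrac1{32}\min\{T,\sqrt{kKT}\}. \tag{10}
$$
This proves the claim for $\Psi_1$. It also proves it for $\Psi_2$ if $d_2<\Lambda$, and for $\Psi_3$ if $d_3<\Lambda$.

**Step 2: A search lemma.** Suppose that the contexts are partitioned into $k$ blocks. Each block has a state in $\{0,1,\dots,S\}$, which affects the model only inside that block. All mean rewards lie in $[1/8,7/8]$. The *gap* of a context–action pair is its one-round regret.

Suppose that each block has disjoint sets $E_1,\dots,E_S$ of context–action pairs, and contexts $x_1,\dots,x_S$, with the following properties.

- **(a)** In state 0, every pair in $\bigcup_sE_s$ has gap at least $1/8$.
- **(b)** States 0 and $s$ have the same mean rewards outside $E_s$.
- **(c)** The context $x_s$ has probability $\mu$ in states 0 and $s$. In state $s$, every pair $(x_s,a)\notin E_s$ has gap at least $1/8$.
- **(d)** Changing the state from 0 to $s$ changes the joint law of the log and all $m+T$ contexts by at most $1/4$ in total variation.

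**Lemma A.2.** Under these conditions, every algorithm has regret at least $k\min\{S,\mu T\}/256$ for some choice of states.

*Proof.* Draw the states independently. Each is 0 with probability $1/2$ and is otherwise uniform on $[S]$. Fix one block and the states of all other blocks. Let $\mathbb P_s$ be the law of the history in state $s$, and let $R_s$ be the expected regret in this block. Let $e_s$ be the expected number of plays in $E_s$ under $\mathbb P_0$. By (a), $R_0\ge\frac18\sum_se_s$.

Consider the hybrid law in which the log and the contexts follow state 0, while online rewards follow state $s$. By (d), it is within $1/4$ of $\mathbb P_s$ in total variation. Two of our Bernoulli laws have divergence at most $\log7<2$. By (b) and the chain rule, the divergence of $\mathbb P_0$ from the hybrid is therefore at most $2e_s$. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_s)\le\frac14+\sqrt{e_s}$.

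Let $\omega_t\in[0,1]$ be the probability, given the past, that the algorithm would play in $E_s$ if $x_s$ appeared in round $t$. Then $\mu\sum_t\mathbb E_0\omega_t\le e_s$. By (c),
$$R_s\ge\frac\mu8\sum_t\mathbb E_s[1-\omega_t]\ge\frac{\mu T}8\Big(\frac34-\sqrt{e_s}\Big)-\frac{e_s}8.$$
If the average of the $e_s$ is at least $1/16$, then $R_0\ge S/128$. Otherwise Jensen's inequality gives $R_0+S^{-1}\sum_sR_s\ge\mu T/16$. In both cases the Bayes regret in the block is at least $\min\{S,\mu T\}/256$. Summing over the blocks proves the lemma. ∎

**Step 3: The common effect, $\Psi_2$.** Let $k=\lfloor d_2/\Lambda\rfloor\ge1$, and put
$$B=\min\Big\{T,\sqrt{Tk},T\sqrt{k/n_*},(T^2k^2/n_*)^{1/3}\Big\},\qquad L=\lceil B/k\rceil,\qquad p=\min\Big\{\frac14,\sqrt{\frac{kL}{48n_*}}\Big\}.$$
Let $W=(i,l)$ be uniform on $[k]\times[L]$, where $i$ is the block. Set $z(i,l)=1$ if block $i$ is in state $l$, and $z(i,l)=0$ otherwise. The reward function is $f_{z(w)}(a,u)$ from (1), and the source is optimal.

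Since $f_1-f_0=\frac14\mathbf 1\{a=1\}-\frac14\mathbf 1\{u=1\}$, all these functions have the same interaction. Their number is $(L+1)^k\le(2T)^k\le N_2$.

Where $z=0$, let $U$ have probabilities $(\frac{1-p}2,p,\frac{1-p}2)$. Where $z=1$, we distinguish two cases.

- If $n_*=n$, use the same probabilities. The contexts then have a fixed law. At the affected value of $W$, the recorded action is 1 with probability $\frac{1+p}2$ instead of $\frac{1-p}2$. The law of the reward given the action is unchanged.
- If $n_*<n$, use $(\frac{1+p}2,p,\frac{1-3p}2)$. The recorded action is then 1 with probability $\frac{1-p}2$, so the log has a fixed law. Only the $m+T=n_*$ contexts are affected.

In each case, the conditional law at the affected value of $W$ changes by a $\chi^2$-divergence of at most $6p^2$. The total Kullback–Leibler divergence is at most $6n_*p^2/(kL)\le1/8$, which gives (d).

Let $E_l$ consist of the pairs with $w=(i,l)$ that are suboptimal when $z=0$, and let $x_l=((i,l),0)$. Table 1 shows that (a)–(c) hold with $S=L$ and $\mu=p/(kL)$. Lemma A.2 gives
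$$\mathfrak R\ge c_0\min\Big\{kL,\ \frac TL,\ T\sqrt{\frac k{n_*L}}\Big\}.$$
If $L=1$, all three entries are at least $B$. If $L\ge2$, then $B\le kL\le2B$. The inequalities $B^2\le Tk$ and $B^3\le T^2k^2/n_*$ then show that all three entries are at least $B/2$. Finally, $k\ge d_2/(2\Lambda)$ implies $B\ge\Psi_2/(2\Lambda)$.

**Step 4: A short log or an imperfect source, $\Psi_3$.** Let $k=\lfloor d_3/\Lambda\rfloor\ge1$. With the convention $1/0=\infty$, put
$$L=\Big\lceil\max\Big\{1,\ \sqrt{T/(kK)},\ \min\{4n/k,\,1/\varepsilon\}\Big\}\Big\rceil.$$
Then $T/L\ge c_0\Psi_3/\Lambda$. If $L>T$, the claim follows from (10), so assume that $L\le T$.

Let $U$ be constant and $W$ uniform on $[k]\times[L]$. Action 0 has mean $1/2$ and all other actions have mean $3/8$, with one exception for each block in a nonzero state. Such a state is a pair $(l,a)$ with $a\ne0$, and it raises the mean of action $a$ at $(i,l)$ to $5/8$. There is one hidden-effect class, and there are at most $(KT)^k\le N_3$ functions. Conditions (a)–(c) hold with singleton sets $E_s$, with $S=L(K-1)$ and $\mu=1/(kL)$.

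If $L\ge4n/k$, take an optimal source. The two logs in (d) can be coupled to agree unless the affected context appears, which has probability at most $n\mu\le1/4$. Otherwise $L\ge1/\varepsilon$, and we take the source that always plays action 0. It is $\varepsilon$-optimal, and its log has a fixed law.

In both cases Lemma A.2 applies. Since $kLK\ge T/L$, it gives $\mathfrak R\ge T/(512L)$.

**Step 5: Few contexts, $\Psi_4$.** Let $k=\lfloor\log_2N_3\rfloor$ and $\mu=\min\{1/k,\,1/(4(m+T))\}$. Give each value $W=i\in[k]$ probability $\mu$. Put the remaining mass on one further context, at which all means are $1/2$.

Let $z\in\{0,1\}^k$. At $W=i$, action 1 has mean $\frac38+\frac{u+z_i}4$ for $u\in\{-1,0,1\}$, and all other actions have mean $1/2$. Given $W=i$, let $U+z_i$ be uniform on $\{0,1\}$. These $2^k$ functions have the same hidden effect. The log of an optimal source has a law that does not depend on $z$.

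The context $(i,0)$ has probability $\mu/2$ for both values of $z_i$. Every action has gap at least $1/8$ there for one of the two values. The two histories can be coupled to agree until $W=i$ appears among the $m+T$ contexts, so their total variation distance is at most $1/4$. The two regrets at $(i,0)$ therefore sum to at least $T\cdot\frac\mu2\cdot\frac18\cdot\frac34$. Averaging over $z$ and summing over $i$ gives
$$\mathfrak R\ge\frac{3kT\mu}{128}\ge c_0\Psi_4.$$

**Step 6: Known marginals.** In each construction, the law of $W$ is fixed and $U$ takes finitely many values. Identify these values with a cyclic group. Append an independent uniform group element to $W$, and add the same element to $U$. The new $U$ is uniform in every model. The agent can undo the shift online, and the appended element carries no information in the log. The learning problem and the three class counts are thus unchanged, while both marginals are fixed. ∎

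### A.7 Proof of Corollary 5.1

Replace every observed reward $Y$, offline and online, by a Bernoulli variable with mean $Y$. Put $\zeta=1/(2T(n+T))$, and choose a $\zeta$-net inside each parameter set. The product of these nets is a finite class for which we may take
$$d_1=d_2=\tilde O(Kd_U),\qquad d_3=\tilde O\big(K(d_W+d_U)\big).$$

Some member $f$ of this class is uniformly within $2\zeta$ of the true mean. Under $f$, the same source policy is $(\varepsilon+4\zeta)$-optimal. The two models generate histories within total variation distance $2\zeta(n+T)=1/T$. Hence the regrets of Algorithm 2 in the two models differ by at most $C$. Theorem 4.1, inequality (9) and the bound $T/n_*\le1+T/n$ complete the proof. ∎
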